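\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\uu}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nc}{\nabla^c}
\newcommand{\dc}{\delta^c}
\newcommand{\Sd}{(S^\top)^\dagger}
\newcommand{\Shd}{(\widehat S^\top)^\dagger}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Nearly sharp error bounds for generalized centred simplex gradients on every sample set}
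\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bound for the generalized centred simplex gradient can exceed the true worst-case error by an arbitrarily large factor, even with two directions in the plane. We replace it by a bound that is never larger, needs no rank condition and is computed by a semidefinite program of polynomial size. For \emph{every} sample set with $m$ directions, a smooth function attains the new bound up to a factor $(\ln m)^{5/4+o(1)}$, independently of the dimension and of the conditioning. The proof rests on a dimension-free extension theorem for functions with Lipschitz Hessian. We also give closed-form bounds for directions of equal length, show that computing the worst-case error exactly is NP-hard, and introduce a weighted centred simplex gradient that is optimal, up to the same factor, among all methods using the same function values.
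\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free optimization (DFO) is concerned with minimizing a function of which only values can be observed \cite{AH,CSV}. Model-based DFO methods turn such values into an approximate gradient, and their convergence theory rests on a bound for the error of that approximation.

The basic approximation is the simplex gradient. Its error is $O(\Delta)$ on a sample set of radius $\Delta$, and reflecting the sample points through the reference point improves this to $O(\Delta^2)$ \cite{Kelley}. Hare, Jarry-Bolduc and Planiden \cite{HJP} extended the centred construction to any number $m$ of directions, obtaining the \emph{generalized centred simplex gradient} (GCSG). Their main result, in the notation of Section \ref{sec:prel}, is
\begin{equation}\label{eq:old}
\|\nc f(\X)-\Proj_\uu\nabla f(x^0)\|\le\frac{L\sqrt m}{6}\big\|\Shd\big\|\Delta^2,
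\end{equation}
where $f$ is $\mathcal C^3$ with $L$-Lipschitz Hessian and the matrix $S$ of directions has full rank.

Related bounds have the same form. Coope and Tappenden obtain it for minimal positive bases \cite[Theorem 22]{CT}. For uncentred gradients, the rank condition is dropped in \cite[Proposition 2.10]{HJP2}, and Marchetti and Bonvin \cite{MB} account for the individual lengths of the directions, while observing that such bounds remain conservative. These results do not tell us how large the error on a given sample set can really be. Indeed, the right-hand side of \eqref{eq:old} can tend to infinity while the error stays below $L\Delta^2/2$ (Example \ref{ex:plane}).

Our main aim is a bound that is nearly attained on each sample set. Let $\Err(S)$ be the true worst-case error when $L=1$, and let $k=\ln(2m+20)$. We define two constants $\omega(S)$ and $\kappa(S)$, the second through a semidefinite program, and prove for every $S$ that
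\begin{gather*}
\Err(S)\le\omega(S)\le\kappa(S)\le\frac{\sqrt m}{6}\big\|\Shd\big\|\Delta^2,\\
\omega(S)\le Ck^{3/4}\sqrt{\ln k}\;\Err(S),\qquad\kappa(S)\le Ck^{5/4}\sqrt{\ln k}\;\Err(S),
\end{gather*}
with $C$ an absolute constant (Theorems \ref{thm:upper} and \ref{thm:sharp}). Our second aim is to make better use of the same function values, which leads to a weighted version of the GCSG.

We borrow from performance estimation \cite{THG} the idea of replacing a function class by finitely many inequalities; Cao, Wen and Yuan \cite{CWY} applied it to linear extrapolation. For Lipschitz gradients, this replacement can be made without loss \cite{Wells,LG}. For Lipschitz Hessians, the univariate case is treated in \cite{RBHG}. In $\R^n$ the loss is governed by Whitney's extension theorem \cite{Whitney}, whose constants Chang \cite{Chang} reduced to a power of $n$. Most of our work goes into an extension theorem whose constant does not involve $n$ and grows more slowly than the logarithm of the number of points. The passage from $\omega$ to $\kappa$ is the semidefinite relaxation of Juditsky and Nemirovski \cite{JN}.

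The paper proceeds as follows. Section \ref{sec:prel} fixes notation and recalls background results. Section \ref{sec:bounds} contains the error bounds, and Section \ref{sec:sharp} proves that they are nearly attained. Section \ref{sec:weighted} introduces the weighted gradient. Section \ref{sec:conc} reviews the results and the gaps that remain.

\section{Preliminaries}\label{sec:prel}

Vectors carry the Euclidean norm and matrices the spectral norm. We write $M^\dagger$ for the Moore--Penrose pseudoinverse, $\one$ for the all-ones vector and $\partial_v^j$ for the $j$th derivative in the direction $v$. For a random variable $Z$, we write $\|Z\|_q=(\E|Z|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change from line to line.

\begin{df}[GCSG \cite{HJP}]
Let $\X=\langle x^0,x^0+d^1,\dots,x^0+d^m\rangle$ be an ordered set of distinct points in $\R^n$, and let $\X^-$ be its reflection through $x^0$. Put
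\[
S=[d^1~\cdots~d^m],\quad\Delta=\max_i\|d^i\|,\quad\widehat S=S/\Delta,\quad\uu=\operatorname{span}S,\quad r=\operatorname{rank}S.
\]
The \emph{GCSG} of $f$ over $\X$ is $\nc f(\X)=\Sd\dc$, where $\dc_i=\frac12(f(x^0+d^i)-f(x^0-d^i))$.
\end{df}

\begin{df}[Worst-case error]
Let $\F_L$ be the class of functions that are $\mathcal C^2$ with $L$-Lipschitz Hessian on an open ball about $x^0$ of radius greater than $\Delta$. The \emph{worst-case error} is
\[
\Err(S)=\sup_{f\in\F_1}\|\nc f(\X)-\Proj_\uu\nabla f(x^0)\|.
\]
\end{df}

Thus $L\Err(S)$ is the best possible error bound on $\F_L$. All ranks can be treated together. If the columns of $U$ form an orthonormal basis of $\uu$, then replacing $S$ by $U^\top S$ and $f$ by $y\mapsto f(x^0+Uy)$ preserves the norm of the error and the nonzero singular values. Conversely, composition with $x\mapsto U^\top(x-x^0)$ lifts a function from $\R^r$ to $\R^n$ without changing $L$. We make this reduction in all further definitions and proofs, so that $x^0=0$, $r=n\le m$ and $\Sd S^\top=\Id$.

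\begin{df}[Field]
A \emph{field} on a finite set $A\subset\R^n$ is a family $P=(P_a)_{a\in A}$ of polynomials of degree at most two. Its \emph{residuals} are
\[
\frac{6(P_b-P_a)(b)}{\|b-a\|^3},\qquad\frac{2\nabla(P_b-P_a)(b)}{\|b-a\|^2},\qquad\frac{\nabla^2(P_b-P_a)}{\|b-a\|}\qquad(a,b\in A,\ a\ne b).
\]
We view them as matrices of sizes $1\times1$, $n\times1$ and $n\times n$, list them as $R_1(P),\dots,R_J(P)$ with $J\le3|A|^2$, and put $[P]=\max_j\|R_j(P)\|$.
\end{df}

Let $\PP$ be the vector space of fields on $\{0,\pm d^1,\dots,\pm d^m\}$ with $P_0=0$ and $P_{-a}(y)=-P_a(-y)$. Note that $[\cdot]$ is a norm on $\PP$. For $P\in\PP$, let $V(P)\in\R^m$ have entries $P_{d^i}(d^i)$.

\begin{lem}\label{lem:odd}
Let $f\in\F_L$ and $\varphi(y)=\frac12(f(y)-f(-y))-\nabla f(0)^\top y$. The second-order Taylor polynomials of $\varphi$ form a field $P\in\PP$ with $[P]\le L$ and $\dc=S^\top\nabla f(0)+V(P)$.
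\end{lem}
\begin{proof}
The function $\varphi$ is odd, has $L$-Lipschitz Hessian and vanishes at $0$ together with its gradient and Hessian. Hence $P\in\PP$, and Taylor's theorem bounds each residual by $L$. The identity is the definition of $\varphi(d^i)$.
\end{proof}

We use two results from the literature.

\begin{thm}[Banach \cite{Banach}]\label{thm:banach}
A symmetric trilinear form $T$ on $\R^n$ satisfies $\max|T(u,v,w)|=\max|T(v,v,v)|$, the maxima being over unit vectors. Hence, if $F\in\mathcal C^3(\R^n)$ and $|\partial_v^3F|\le L$ everywhere for all unit $v$, then $\nabla^2F$ is $L$-Lipschitz.
\end{thm}

\begin{thm}[{\cite[Theorem 1.5]{Tropp}}]\label{thm:tropp}
Let $R$ be an $n_1\times n_2$ matrix with centred, jointly Gaussian entries, $\E R^\top R\preceq\Id$ and $\E RR^\top\preceq\Id$. Then $\mathbb P(\|R\|\ge t)\le(n_1+n_2)e^{-t^2/2}$ for $t\ge0$.
\end{thm}

\section{Error bounds for the GCSG}\label{sec:bounds}

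The proof of \eqref{eq:old} compares each sample point with $x^0$ only. We also compare the sample points with each other, first in general and then, in closed form, for directions of equal length.

\subsection{Arbitrary sample sets}

\begin{df}\label{df:kappa}
For positive semidefinite matrices $\Lambda=(\Lambda_1,\dots,\Lambda_J)$ of the appropriate sizes, put $q_\Lambda(P)=\sum_j\tr\big(\Lambda_jR_j(P)^\top R_j(P)\big)$. For a subspace $\Q\subseteq\PP$, define
\begin{align*}
\omega(S,\Q)&=\max\big\{\|\Sd V(P)\|:P\in\Q,\ [P]\le1\big\},\\
\kappa(S,\Q)^2&=\min\Big\{\sum_j\tr\Lambda_j:\Lambda_j\succeq0,\ \|\Sd V(P)\|^2\le q_\Lambda(P)\text{ for all }P\in\Q\Big\}.
\end{align*}
We write $\omega(S)$ and $\kappa(S)$ when $\Q=\PP$.
\end{df}

The last constraint is one linear matrix inequality of order $\dim\Q=O(mr^2)$, so $\kappa(S)^2$ is the value of a semidefinite program of size polynomial in $m$. Rescaling the fields shows that $\omega(S)=\omega(\widehat S)\Delta^2$ and $\kappa(S)=\kappa(\widehat S)\Delta^2$.

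\begin{thm}\label{thm:upper}
Let $\X$ be a sample set of any size and rank, and let $f\in\F_L$. Then
\[
\|\nc f(\X)-\Proj_\uu\nabla f(x^0)\|\le L\,\omega(S)\le L\,\kappa(S)\le\frac{L\sqrt m}{6}\big\|\Shd\big\|\Delta^2.
\]
\end{thm}
\begin{proof}
By Lemma \ref{lem:odd}, the error is $\Sd V(P)$ with $[P]\le L$, which gives the first inequality. The second holds because $q_\Lambda(P)\le[P]^2\sum_j\tr\Lambda_j$. For the third, the scalar residual of the pair $(a,b)=(0,d^i)$ is $6V_i(P)/\|d^i\|^3$. Give it the weight $\|\Sd\|^2\|d^i\|^6/36$, and give all other residuals weight zero. Then $q_\Lambda(P)=\|\Sd\|^2\|V(P)\|^2$, so $\Lambda$ is feasible, and $\sum_j\tr\Lambda_j\le m\|\Sd\|^2\Delta^6/36$.
\end{proof}

\subsection{Directions of equal length}

The next bound is much smaller than \eqref{eq:old} when the directions gather near a line. In rank two, it does not depend on $m$ or on the conditioning.

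\begin{thm}\label{thm:equal}
Let $f\in\F_L$, $r\ge2$ and $\|d^i\|=\Delta$ for all $i$. Then
\[
\|\nc f(\X)-\Proj_\uu\nabla f(x^0)\|\le\frac L2\sqrt{m-\|\widehat S\|^2}\,\big\|\Shd\big\|\Delta^2.
\]
If $r=2$, then the right-hand side equals $L\Delta^2/2$.
\end{thm}
\begin{proof}
Scale so that $\Delta=1$. With $\varphi$ as in Lemma \ref{lem:odd}, put $g(y)=\|y\|\varphi(y/\|y\|)$ and $g(0)=0$. For a unit vector $y$, the map $c(s)=\nabla^2\varphi(sy)y$ is $L$-Lipschitz with $c(0)=0$, so
\[
\nabla g(y)=(\Id-yy^\top)\nabla\varphi(y)+\varphi(y)y=\int_0^1(1-s)\Big(\Id-yy^\top+\frac{1-s}{2}yy^\top\Big)c'(s)\,ds.
\]
The matrix in parentheses has norm at most one, hence $g$ is $L/2$-Lipschitz.

Let $v_i=\varphi(d^i)$. As $g$ is odd and homogeneous, $|sv_i+tv_j|\le\frac L2\|sd^i+td^j\|$ for all real $s,t$. So for each pair $i<j$, there is a vector $z$ with $\|z\|\le L/2$, $v_i=z^\top d^i$ and $v_j=z^\top d^j$. Thus,
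\[
\|v_id^j-v_jd^i\|^2=\big\|\big(d^j(d^i)^\top-d^i(d^j)^\top\big)z\big\|^2\le\frac{L^2}{4}\Big(1-\big((d^i)^\top d^j\big)^2\Big).
\]
Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $S$, so that $\sum_i\sigma_i^2=m$. Summing over all pairs gives
\[
m\|v\|^2-\|Sv\|^2\le\frac{L^2}{4}\sum_{i<j}\sigma_i^2\sigma_j^2\le\frac{L^2}{4}(m-\sigma_r^2)(m-\sigma_1^2).
\]
The error $e=\Sd v$ satisfies $\|v\|\ge\|S^\top e\|$ and $Sv=SS^\top e$. Hence the left-hand side is at least $\min_i\sigma_i^2(m-\sigma_i^2)\|e\|^2$. This minimum occurs at $i=r$, because $\sigma_i^2+\sigma_r^2\le m$ for $i<r$. The bound follows, and $m-\sigma_1^2=\sigma_2^2$ when $r=2$.
\end{proof}

\begin{ex}\label{ex:plane}
Let $x^0=0$, $d^{1,2}=\Delta[\cos\alpha~~\pm\sin\alpha]^\top$ with $0<\alpha\le\pi/4$, and $f(y)=\frac L6(3y_1^2y_2-y_2^3)\in\F_L$. The error is $L\Delta^2\sin3\alpha/(6\sin\alpha)$, which tends to $L\Delta^2/2$ as $\alpha\to0$. So the constant in Theorem \ref{thm:equal} is optimal. In contrast, \eqref{eq:old} gives $L\Delta^2/(6\sin\alpha)\to\infty$.
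\end{ex}

For nearly orthogonal directions, we can find $\Err(S)$ exactly. The formula also explains why we settle for an approximation in general.

\begin{prop}\label{prop:exact}
Let $\widehat S^\top\widehat S=\Id+B$, where $B_{ii}=0$ and $\sum_j|B_{ij}|\le1/5$ for all $i$. Then
\[
\Err(S)=\omega(S)=\frac{\Delta^2}{6}\max_{s\in\{\pm1\}^m}\big\|\Shd s\big\|.
\]
Consequently, computing $\Err(S)$ from the matrix $S^\top S$ is NP-hard.
\end{prop}
\begin{proof}
Let $\Delta=1$. Since $|V_i(P)|\le[P]/6$, the right-hand side is at least $\omega(S)\ge\Err(S)$. For the converse, fix $s$. The matrix $S$ is invertible, so we may write $y=Sz$, $b=Bz$ and define the cubic form $p(y)=\sum_is_iz_i^2(z_i+3b_i)$. It satisfies $p(d^i)=s_i$.

Let $\|z\|=1$ and $\tau=\sum_iz_i^2(1-z_i^2)$. We have $b_i^2\le(1-z_i^2)/25$ and, using $2|z_iz_j|\le z_i^2+z_j^2$,
\[
6\sum_iz_i^3b_i-3z^\top Bz=-3\sum_{i\ne j}B_{ij}z_iz_j(1-z_i^2-z_j^2)\le\frac35\tau.
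\]
By the Cauchy--Schwarz inequality,
\[
p(y)^2\le\sum_iz_i^2(z_i+3b_i)^2\le1-\tau+3z^\top Bz+\frac35\tau+\frac9{25}\tau\le(1+z^\top Bz)^3=\|y\|^6.
\]
Theorem \ref{thm:banach} gives $p/6\in\F_1$, and the error for this function is $\Sd s/6$.

Now let $B=\epsilon G$, where $G$ is the adjacency matrix of a graph on $m$ vertices and $\epsilon=1/(10m^3)$. Then $36\Err(S)^2=\max_ss^\top(\Id+B)^{-1}s$ differs from $m-\epsilon\min_ss^\top Gs$ by at most $2\epsilon^2m^3=\epsilon/5$. It therefore determines the maximum cut of the graph, which is NP-hard to compute \cite{GJS}.
\end{proof}

\section{Sharpness of the error bounds}\label{sec:sharp}

To show that Theorem \ref{thm:upper} is nearly attained, we must turn a field into a function. Throughout this section, $k\ge3$, $\gamma=\sqrt{k\ln k}$, and $v$ is an arbitrary unit vector. We put $\gamma_0=\gamma_1=\gamma_2=1$ and $\gamma_3=\gamma$.

\subsection{A smooth maximum}

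Our main tool combines three standard smoothing devices: the log-sum-exp function, Gaussian convolution and quadratic regularization in the manner of Lasry and Lions \cite{LL}. Their order matters. Minimizing last makes the derivative of the minimizer deterministic, which allows a Gaussian integration by parts.

\begin{lem}\label{lem:max}
Let $p_b\in\R^n$ for $b\in I$, where $1\le|I|\le e^k$. There is a convex $\mathcal C^\infty$ function $\Theta:\R^I\to\R$ with $\Theta(u+s\one)=\Theta(u)+s$ and the following properties.
\begin{itemize}
\item[(a)] For all $u$ and $y$, $\ \max_bu_b\le\Theta(u)\le C+\max_b\big(u_b+\frac34\|p_b-y\|^2\big)$.
\item[(b)] Fix $a\in I$ and put $t_b=\|p_b-p_a\|$. Suppose that $|u_a|\le\beta$ and $u_b\le\beta-\frac34t_b^2$ for all $b$. Call $h\in\R^I$ \emph{admissible} if
\[
h_b=z^\top(p_b-p_a)+\eta_b,\qquad\|z\|\le1,\quad|\eta_b|\le(1+t_b)/\sqrt k.
\]
For such $h$, and with $C_\beta$ depending only on $\beta$,
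\[
|\partial_h^j\Theta(u)|\le C_\beta\gamma_j\quad(0\le j\le3),\qquad|\partial_h\Theta(u)|\le C_\beta\big(\|z\|+k^{-1/2}\big).
\]
\end{itemize}
\end{lem}
\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^n$, and define
\[
\Psi(y,u)=\frac1k\,\E\ln\sum_b\exp\Big(ku_b+\frac k2\|p_b-y\|^2+\sqrt k\,\xi^\top p_b\Big),\qquad\Theta(u)=\min_y\Psi(y,u).
\]
The function $\Psi-\frac12\|y\|^2$ is smooth and jointly convex. Hence $\Theta$ is convex, and the minimizer is unique and, by the implicit function theorem, smooth in $u$. The identity for $u+s\one$ is clear. Since $\E\xi=0$, translating $y$ and all $p_b$ by the same vector does not change $\Psi$.

Let $\zeta\ge0$ be the least number with $|\xi^\top p_b|\le\sqrt k\,\zeta\|p_b\|$ for all $b$. For $s\ge2$, a union bound gives $\mathbb P(\zeta>s)\le2e^{k-ks^2/2}\le2e^{-s^2/4}$. So $\|\zeta\|_q\le C\sqrt q$ for $q\ge1$.

(a) For the lower bound, keep one term of the sum. For the upper bound, translate $y$ to $0$ and use $\ln|I|\le k$ and $\zeta\|p_b\|\le\zeta^2+\frac14\|p_b\|^2$.

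(b) In this part, constants may depend on $\beta$. Translate $p_a$ to $0$. Part (a) gives $|\Theta(u)|\le C$. As $\Psi(y,u)\ge u_a+\frac12\|y\|^2$, the minimizer satisfies $\|y\|\le C$. At this minimizer, let $\mu_b=\mu_b(\xi)$ be the terms of the sum, normalized to add up to one. We regard $b$ as a random index with conditional law $\mu$ given $\xi$, and a bar denotes the mean with respect to $\mu$. We have
\[
\mu_b\le\mu_b/\mu_a\le\exp\Big(k\big(2\beta+(\|y\|+\zeta)t_b-\tfrac14t_b^2\big)\Big).
\]
Thus $\mu_b\le e^{-kt_b^2/8}\le e^{-k}e^{-t_b^2/16}$ whenever $t_b\ge C(1+\zeta)$. It follows that $\sum_b\mu_bt_b^q\le C^q(1+\zeta)^q+\sup_{t\ge0}t^qe^{-t^2/16}$, and so
\begin{equation}\label{eq:moments}
\|t_b\|_q\le C\sqrt q\qquad(q\ge1).
\end{equation}
Since $\partial_h\Theta(u)=\E h_b$, both bounds on the first derivative follow.

Let $\dot y$ be the derivative of the minimizer in the direction $h$, and let $w=(\dot y,h)$. Differentiating $\nabla_y\Psi=0$ gives $\Psi''[w,(y',0)]=0$ for every $y'$. Therefore,
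\[
\partial_h^2\Theta=\Psi''[w,w]=\min_{y'}\Psi''[(y',h),(y',h)],\qquad\partial_h^3\Theta=\Psi'''[w,w,w].
\]
Put $X_b=(z-\dot y)^\top p_b+\eta_b$ and $Y=k(X_b-\overline X)^2$. Comparing with $y'=z$, we obtain
\[
\partial_h^2\Theta=\|\dot y\|^2+\E Y\le\|z\|^2+k\,\E\eta_b^2\le C.
\]
In particular, $\|\dot y\|\le C$ and $\|Y\|_1\le C$. Then \eqref{eq:moments} gives $\|Y\|_2\le Ck$.

Finally, $\Psi'''[w,w,w]$ is the derivative of $\E Y=k\,\E\operatorname{Var}_\mu X$, with the vector $X$ held fixed, as the exponents move with velocity $kX_b$. The part $k(z-\dot y)^\top p_b$ of this velocity translates $\xi$ with velocity $\sqrt k(z-\dot y)$, and we treat it by Gaussian integration by parts. The part $k\eta_b$ changes $\mu_b$ at the rate $k\mu_b(\eta_b-\overline\eta)$. Hence
\[
\partial_h^3\Theta=\sqrt k\,\E(YZ),\qquad Z=\xi^\top(z-\dot y)+\sqrt k\,(\eta_b-\overline\eta).
\]
By \eqref{eq:moments}, $\|Z\|_q\le C\sqrt q$. H\"older's inequality with $q=2\ln k>2$ yields
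\[
\E|YZ|\le\|Y\|_1^{1-2/q}\|Y\|_2^{2/q}\|Z\|_q\le Ck^{2/q}\sqrt q\le C\sqrt{\ln k}.\qedhere
\]
\end{proof}

\subsection{Extension of fields}

In this subsection, $A\subset\R^n$ satisfies $2\le|A|\le e^k$, and $P$ is a field on $A$ with $[P]\le1$. The next three lemmas work at unit scale. The first provides a cutoff function.

\begin{lem}\label{lem:cutoff}
There are an absolute constant $D\ge1$ and $\chi\in\mathcal C^\infty(\R^n)$ such that $\chi=1$ where $\dist(\cdot,A)\le1$, $\chi=0$ where $\dist(\cdot,A)\ge D$, and $|\partial_v^j\chi|\le C\gamma_j$ for $0\le j\le3$.
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:max} with $I=A$, $p_b=b$ and $u_b(x)=-\|x-b\|^2$. Part (a) with $y=x$ gives
\[
-\dist(x,A)^2\le\Theta(u(x))\le C-\tfrac14\dist(x,A)^2.
\]
Let $\chi=\theta\circ\Theta\circ u$, where $\theta$ is a fixed smooth function equal to $1$ on $[-1,\infty)$ and to $0$ on $(-\infty,-2]$. This gives the first two properties. If $\|x-a\|\le D$ with $a\in A$, write $\Theta(u)=u_a+\Theta(u-u_a\one)$. The function $u_b-u_a$ is affine with gradient $2(p_b-p_a)$, and its value at $x$ is at most $4D^2-\frac34t_b^2$. Part (b) and the chain rule give the derivative bounds.
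\end{proof}

Next, we correct a single polynomial $P_c$ so that it follows the whole field, with an error growing only linearly in the distance from $c$. The paraboloids with shifted centres used here go back to Wells \cite{Wells}.

\begin{lem}\label{lem:local}
For each $c\in A$, there is $F_c\in\mathcal C^\infty(\R^n)$ such that, for $a\in A$ and $\|x-a\|\le D$,
\[
|\partial_v^j(F_c-P_a)(x)|\le C\gamma_j(1+\|a-c\|)\qquad(0\le j\le3).
\]
\end{lem}
\begin{proof}
Fix $s\ge1$ and let $I=\{b\in A:\|b-c\|\le s\}$. For $b\in I$, the polynomial $Q_b=P_b-P_c$ has $\|\nabla^2Q_b\|\le s$. Let $\ell_b$ be its first-order Taylor polynomial at $b$. For $a,b\in I$, we have $\|a-b\|\le2s$, so
\begin{align*}
|\ell_b(a)-\ell_a(a)|&\le\tfrac s2\|a-b\|^2+\tfrac16\|a-b\|^3\le s\|a-b\|^2,\\
\|\nabla\ell_b-\nabla\ell_a\|&\le s\|a-b\|+\tfrac12\|a-b\|^2\le2s\|a-b\|.
\end{align*}
Apply Lemma \ref{lem:max} with $p_b=b+\nabla\ell_b/(40s)$, and put
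\[
u_b(x)=\frac{\ell_b(x)}{20s}-\|x-b\|^2,\qquad F_{c,s}(x)=P_c(x)+20s\,\Theta(u(x)).
\]
Let $a\in I$ and $\|x-a\|\le D$. The function $u_b-u_a$ is affine with gradient $2(p_b-p_a)$. Moreover, $t_b\le\frac{21}{20}\|a-b\|$ and $(u_b-u_a)(a)\le-\frac{19}{20}\|a-b\|^2\le-\frac56t_b^2$. Hence $(u_b-u_a)(x)\le12D^2-\frac34t_b^2$. Applying Lemma \ref{lem:max}(b) to the last term of
\[
F_{c,s}-P_a=(\ell_a-Q_a)-20s\|\cdot-\,a\|^2+20s\,\Theta(u-u_a\one),
\]
we obtain $|\partial_v^j(F_{c,s}-P_a)(x)|\le Cs\gamma_j$.

To remove the restriction $a\in I$, let $\theta(y)$ be a fixed smooth function of $\|y\|^2$ equal to $1$ for $\|y\|\le1$ and to $0$ for $\|y\|\ge2$. Put $\theta_0=\theta$ and $\theta_i(y)=\theta(2^{-i}y)-\theta(2^{1-i}y)$ for $i\ge1$. These functions add up to one and satisfy $|\partial_v^j\theta_i|\le C$. Define
\[
F_c(x)=\sum_{i\ge0}\theta_i(x-c)F_{c,s_i}(x),\qquad s_i=2^{i+1}+D.
\]
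If $a\in A$ and $\|x-a\|\le D$, then $x-c$ lies in at most three of the supports, and for these $\|a-c\|\le s_i\le C(1+\|a-c\|)$. The product rule completes the proof.
\end{proof}

We now merge the functions $F_c$, using the smooth maximum a second time in place of a partition of unity.

\begin{lem}\label{lem:merge}
Let $\rho=k^{1/4}$. There is $G\in\mathcal C^\infty(\R^n)$ such that, for $a\in A$ and $\|x-a\|\le D$,
\[
|(G-P_a)(x)|\le C\rho,\qquad|\partial_v^j(G-P_a)(x)|\le C\rho\gamma\quad(j=1,2,3).
\]
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:max} with $I=A$ and $p_c=c/\rho$. Put $u_c(x)=-\|x-c\|^2/\rho^2$ and
\[
G(x)=k\,\Theta\big(u(x)+k^{-1}(F_c(x))_{c\in A}\big)-k\,\Theta(u(x)).
\]
Fix $a$, and let $w=u-u_a\one$ and $\varepsilon_c=(F_c-P_a)/k$. Then
\[
G-P_a=k\big(\Theta(w+\varepsilon)-\Theta(w)\big),\qquad w_c(x)=-t_c^2+\frac2\rho(x-a)^\top(p_c-p_a).
\]
Let $\|x-a\|\le D$. Since $\|a-c\|=\rho t_c$ and $\rho^2=\sqrt k$, Lemma \ref{lem:local} gives
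\[
|\partial_v^j\varepsilon_c(x)|\le\frac{C\gamma_j}{\rho}\cdot\frac{1+t_c}{\sqrt k}\qquad(0\le j\le3).
\]
So Lemma \ref{lem:max}(b) applies, with an absolute $\beta$, on the whole segment from $w(x)$ to $w(x)+\varepsilon(x)$. Its last estimate, with $z=0$, gives
\begin{equation}\label{eq:first}
k\,\big|\Theta'[\partial_v^j\varepsilon]\big|\le\frac{Ck\gamma_j}{\rho\sqrt k}=C\rho\gamma_j
\end{equation}
on that segment. The case $j=0$ and the mean value theorem bound $(G-P_a)(x)$.

The vectors $h=\partial_v(w+\varepsilon)$ and $\partial_v^2\varepsilon$ are each $C/\rho$ times an admissible vector. As $w$ is affine, the first three derivatives of $k\,\Theta(w+\varepsilon)$ along $v$ are
\[
k\Theta'[h],\qquad k\Theta''[h,h]+k\Theta'[\partial_v^2\varepsilon],\qquad k\Theta'''[h,h,h]+3k\Theta''[h,\partial_v^2\varepsilon]+k\Theta'[\partial_v^3\varepsilon].
\]
By Lemma \ref{lem:max}(b), \eqref{eq:first} and the Cauchy--Schwarz inequality for $\Theta''\succeq0$, they are bounded by $C$ times
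\[
\frac k\rho,\qquad\frac k{\rho^2}+\rho,\qquad\frac{k\gamma}{\rho^3}+\frac k{\rho^2}+\rho\gamma,
\]
respectively. Each is at most $C\rho\gamma$, because $k=\rho^4$ and $\gamma\ge\rho^2$. The same estimates with $\varepsilon=0$ apply to $k\,\Theta(w)$.
\end{proof}

It remains to combine the scales, as in Whitney's construction \cite{Whitney}.

\begin{thm}\label{thm:ext}
Let $P$ be a field on $A\subset\R^n$ with $[P]\le1$, where $2\le|A|\le e^k$ and $k\ge3$. There is $F\in\mathcal C^\infty(\R^n)$ that equals $P_a$ near each $a\in A$ and whose Hessian is Lipschitz with constant $Ck^{3/4}\sqrt{\ln k}$.
\end{thm}
\begin{proof}
For $i\in\mathbb Z$, the polynomials $y\mapsto2^{-3i}P_a(2^iy)$ form a field on $2^{-i}A$ with the same residuals as $P$. Let $\chi$ and $G$ be given for this field by Lemmas \ref{lem:cutoff} and \ref{lem:merge}, and put $\chi_i(x)=\chi(2^{-i}x)$ and $G_i(x)=2^{3i}G(2^{-i}x)$. Choose $i_0$ so that the closed balls of radius $2^{i_0}D$ about the points of $A$ are disjoint. Replace $G_{i_0}$ by a smooth function that equals $P_a$ on a neighbourhood of the ball about $a$, for each $a$. Define
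\[
\psi_{i_0}=\chi_{i_0},\qquad\psi_i=\chi_i-\chi_{i-1}\quad(i>i_0),\qquad F=\sum_{i\ge i_0}\psi_iG_i.
\]
On the support of $\psi_i$ we have $\dist(x,A)\le2^iD$ and, if $i>i_0$, also $\dist(x,A)\ge2^{i-1}$. So the sum is locally finite, each point lies in at most $C$ supports, $\sum_i\psi_i=1$, and $F=P_a$ near $a$.

Given $x$, let $a\in A$ be a nearest point. Then $\partial_v^3F=\sum_i\partial_v^3\big(\psi_i(G_i-P_a)\big)$. Expand by the product rule at $x$; the powers of $2^i$ cancel in each term. The term with three derivatives on $\psi_i$ is at most $C\gamma\cdot\rho$, and each other term is at most $C\cdot\rho\gamma$. Hence $|\partial_v^3F|\le C\rho\gamma$, and Theorem \ref{thm:banach} applies.
\end{proof}

\subsection{Lower bounds on the worst-case error}

From now on, $k=\ln(2m+20)$. The following lemma is an instance of the relaxation bound in \cite[Section 2.2]{JN}; we include the short argument.

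\begin{lem}\label{lem:round}
For every subspace $\Q\subseteq\PP$, we have $\kappa(S,\Q)\le C\sqrt k\,\omega(S,\Q)$.
\end{lem}
\begin{proof}
The program in Definition \ref{df:kappa} is strictly feasible, as we may take every $\Lambda_j$ to be a large multiple of $\Id$. So its dual has an optimal solution with the same value. Using that solution as a covariance matrix, we obtain a centred Gaussian element $P$ of $\Q$ with
\[
\E\|\Sd V(P)\|^2=\kappa(S,\Q)^2,\qquad\E R_j(P)^\top R_j(P)\preceq\Id\quad\text{for all }j.
\]
Each residual is a column or is symmetric, so also $\E R_j(P)R_j(P)^\top\preceq\Id$. Theorem \ref{thm:tropp} gives $\mathbb P([P]\ge t)\le2nJe^{-t^2/2}$. Since $n\le m$, it follows that $\E[P]^2\le2\ln(2nJ)+2\le Ck$. Finally, $\kappa(S,\Q)^2\le\omega(S,\Q)^2\,\E[P]^2$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:sharp}
There is an absolute constant $C$ such that every sample set with $m$ directions, in any dimension and of any rank, satisfies
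\[
\Err(S)\le\omega(S)\le Ck^{3/4}\sqrt{\ln k}\;\Err(S),\qquad\Err(S)\le\kappa(S)\le Ck^{5/4}\sqrt{\ln k}\;\Err(S),
\]
where $k=\ln(2m+20)$. This remains true if the supremum defining $\Err(S)$ is restricted to $\mathcal C^\infty$ functions whose Hessian is $1$-Lipschitz on all of $\R^n$.
\end{thm}
\begin{proof}
The left-hand inequalities are Theorem \ref{thm:upper}. Let $P\in\PP$ attain $\omega(S)$. Let $F$ be its extension from Theorem \ref{thm:ext}, whose Hessian is Lipschitz with constant $K=Ck^{3/4}\sqrt{\ln k}$. The function $f=F/K$ lies in $\F_1$, with $\nabla f(0)=0$ and $f(\pm d^i)=\pm V_i(P)/K$. Its error therefore has norm $\|\Sd V(P)\|/K=\omega(S)/K$. This proves the bound on $\omega(S)$, and Lemma \ref{lem:round} gives the bound on $\kappa(S)$.
\end{proof}

Some growth in $m$ is unavoidable for these two constants, as Lindeberg's replacement argument shows.

\begin{ex}\label{ex:gap}
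Let $X\in\R^q$ have independent coordinates, equal to $2/\sqrt q$ with probability $1/3$ and to $-1/\sqrt q$ otherwise. List its $m=2^q$ values as $a^i$, with probabilities $\pi_i$, and let $d^i=(a^i,\epsilon\pi_i/\|\pi\|^2)\in\R^{q+1}$. Since $\E X=0$, the last row of $S$ is orthogonal to the others. So the last row of $\Sd$ is $\pi^\top/\epsilon$, and its other rows do not depend on $\epsilon$.

We have $\|d^i\|\ge1$ and $\|d^i+d^j\|\ge1$. Hence the constants $P_{\pm d^i}=\pm1/12$ define a field with $[P]\le1$, and $\epsilon\,\omega(S)\ge1/12$. On the other hand, take $f\in\F_1$ and $\varphi$ as in Lemma \ref{lem:odd}. Change $X$ into $-X$ one coordinate at a time. The first two moments agree, so Taylor's theorem gives
\[
2|\E\varphi(X,0)|=|\E\varphi(X,0)-\E\varphi(-X,0)|\le\frac q3\,\E|X_1|^3=\frac{10}{9\sqrt q}.
\]
Thus $\limsup_{\epsilon\to0}\epsilon\,\Err(S)\le5/(9\sqrt q)$, and $\omega(S)\ge\frac17\sqrt{\log_2m}\;\Err(S)$ for small $\epsilon>0$.
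\end{ex}

\section{The weighted centred simplex gradient}\label{sec:weighted}

The GCSG minimizes the Euclidean norm of $\dc-S^\top g$ over $g$. In this section, we let the semidefinite program choose the norm, in the spirit of the near-optimal linear estimates of \cite{JN}.

Let $\Q^*=\{P\in\PP:V(P)\in\operatorname{range}S^\top\}$ and $\kappa^*(S)=\kappa(S,\Q^*)\le\kappa(S)$. Let $\Lambda$ be optimal for $\kappa^*(S)$, and define a positive semidefinite quadratic form on $V(\PP)$ by
\[
W(\delta)=\min\{q_\Lambda(P):P\in\PP,\ V(P)=\delta\}.
\]
Fields of constants show that $V(\PP)$ contains $\dc$ and the range of $S^\top$. The feasibility of $\Lambda$ says that $\|g\|^2\le W(S^\top g)$ for all $g$, so the following minimizer exists and is unique.

\begin{df}
The \emph{weighted centred simplex gradient} $\nabla^wf(\X)$ is the minimizer of $g\mapsto W(\dc-S^\top g)$ over $\uu$.
\end{df}

\begin{thm}\label{thm:weighted}
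For every sample set and every $f\in\F_L$,
\[
\|\nabla^wf(\X)-\Proj_\uu\nabla f(x^0)\|\le L\,\kappa^*(S).
\]
Conversely, every estimate of $\Proj_\uu\nabla f(x^0)$ from the values of $f$ on $\X\cup\X^-$, linear or not, has error at least $L\,\kappa^*(S)/(Ck^{5/4}\sqrt{\ln k})$ for some $\mathcal C^\infty$ function $f\in\F_L$.
\end{thm}
\begin{proof}
Let $P$ be as in Lemma \ref{lem:odd}. The error $e$ minimizes $W(V(P)-S^\top e)$. By Pythagoras' theorem for $W$,
\[
\|e\|^2\le W(S^\top e)\le W(V(P))\le q_\Lambda(P)\le L^2\kappa^*(S)^2.
\]
For the converse, Lemma \ref{lem:round} provides $P\in\Q^*$ with $[P]\le1$, $V(P)=S^\top g$ and $\|g\|\ge\kappa^*(S)/(C\sqrt k)$. Let $F$ extend $P$ by Theorem \ref{thm:ext}, with $K=Ck^{3/4}\sqrt{\ln k}$. The two functions $y\mapsto\pm L(F(y)-g^\top y)/K$ lie in $\F_L$ and vanish on $\X\cup\X^-$, so they receive the same estimate. Their gradients at $0$ are $\mp Lg/K$, so one of the two errors is at least $L\|g\|/K$.
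\end{proof}

\begin{ex}
Let $n=1$, $x^0=0$, $d^1=1$ and $d^2=\epsilon\in(0,1)$. For $f(y)=y^3/6$, the GCSG has error $(1+\epsilon^4)/(6+6\epsilon^2)\ge1/12$. Placing all the weight on the scalar residual of the pair $(0,d^2)$ shows that $\kappa^*(S)\le\epsilon^2/6$. So the gain from weighting can be arbitrarily large.
\end{ex}

\section{Conclusion}\label{sec:conc}

The bound $L\kappa(S)$ never exceeds \eqref{eq:old}, and it gives the worst-case error of the GCSG on every sample set up to a polylogarithmic factor in $m$. This includes rank-deficient and arbitrarily ill-conditioned sets. For directions of equal length, we obtained a closed-form bound with an optimal constant, and an exact formula when the directions are nearly orthogonal. The same semidefinite program, restricted to a subspace, yields a gradient approximation that is nearly optimal among all methods using the given points.

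We have not found the exact order of the largest ratio $\omega(S)/\Err(S)$. By Example \ref{ex:gap} and Theorem \ref{thm:sharp}, its exponent in $\ln m$ lies between $1/2$ and $3/4$. Proposition \ref{prop:exact} rules out an efficient exact computation of $\Err(S)$ unless $\mathrm P=\mathrm{NP}$, but it leaves open an approximation within an absolute constant. Finally, our semidefinite program is large, and a smaller one with the same guarantee would make the bound easier to use inside a DFO algorithm.

\end{document}
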